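# A sharp efficiency bound for censored quantile correlation screening of weak effects in Gaussian designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Censored quantile correlation screening (cQC-SIS) assumes no survival model, yet in published simulations under the Cox model it does as well as screening by the Cox score. We determine how much it can lose. We consider independent Gaussian covariates, a fixed number of weak effects of equal size, and the index that averages over all quantile levels. The censoring time is independent of the survival time and the covariates, with a fixed but arbitrary distribution. Efficiency is the critical sample size of the best rule that knows the model, divided by that of cQC-SIS. For every effect between proportional hazards and proportional odds, we prove that the efficiency is at least $4\{\zeta(3)-1\}=0.808\ldots$. Equality holds only for proportional hazards effects without censoring. The bound fails if quantile levels beyond the end of follow-up are discarded. No positive bound holds if redistribution of mass is replaced by inverse probability weighting.

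**KEYWORDS** Asymptotic efficiency; censored quantile correlation; least favorable censoring; redistribution of mass; sure screening

## 1. Introduction

Marginal screening (Fan and Lv 2008) ranks covariates one at a time and keeps a short list. For right censored responses, Zhao and Li (2012) rank by marginal Cox fits, and the FAST method of Gorst-Rasmussen and Scheike (2013) is based on the log-rank score. Methods with weaker model assumptions include those of Song et al. (2014), Wu and Yin (2015), Zhou and Zhu (2017) and Chen, Peng, and Zhou (2026). Their guarantees are rates with unspecified constants, which do not measure the cost of dispensing with a model.

Liu and Chen (2020) introduced cQC-SIS, a censored version of quantile correlation screening (Li, Li, and Tsai 2015; Ma and Zhang 2016). It redistributes censored mass to the right (Efron 1967; Portnoy 2003), standardizes each quantile residual by its variance under censoring, and averages over a uniform quantile level. In their Cox example it ties with FAST at both censoring rates. Is there a censoring distribution under which it would do much worse?

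The closest results concern testing. Hodges and Lehmann (1956) proved the prototype of the bound we seek, the lower limit 0.864 for the efficiency of the Wilcoxon test relative to the $t$ test. The local efficiency of a quadratic statistic is known to be governed by its drift divided by its largest null eigenvalue (Gregory 1980; Nikitin 1995). For complete data, that theory applies to the statistic of Anderson and Darling (1952), which has the same null kernel as cQC-SIS. It gives full efficiency at logistic shifts, and direct evaluation gives 0.808 at proportional hazards. We do not claim these two values as new.

For censored data, Harrington and Fleming (1982) computed efficiencies of weighted log-rank tests. Bose and Slud (1995) constructed maximin weights that depend on the estimated censoring distribution. Any single weight, however, has efficiency zero against some effects. Fernández and Rivera (2019) studied omnibus quadratic log-rank statistics and proved their consistency. We know of no sharp efficiency bound over all censoring distributions for an omnibus statistic of this kind, or for a model-free screening index.

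This article proves such a bound. For weak effects in an independent Gaussian design, and every effect profile between proportional hazards and proportional odds, cQC-SIS asymptotically needs less than 24% more observations than the best rule that knows the model. This holds under every fixed independent censoring distribution, and the worst case is the absence of censoring. The difficulty is that censoring raises the largest null eigenvalue, which in general has no closed form. We bound it by the mean survival probability at an observed failure, and then show that the signal compensates for the increase.

Section 2 gives the conditions and theorems. Section 3 contains exact examples and two counterexamples, and Section 4 discusses the scope. Proofs are in the appendix.

## 2. Efficiency of censored quantile correlation screening

Let $T$ be the survival time, $C$ the censoring time and $X=(X_1,\ldots,X_p)^\top$ the covariates. We observe $n$ independent copies of $(O,X)$, where $O=(Y,\delta)$, $Y=T\wedge C$ and $\delta=I(T\le C)$. For $0<\tau<1$ put

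$$\Phi_\tau(u,\delta)=\tau-I(u<\tau)\Big\{\delta+(1-\delta)\frac{\tau-u}{1-u}\Big\}.$$

If $F$ is the distribution function of $T$, the residual of Liu and Chen (2020) is $\phi_\tau=\Phi_\tau(F(Y),\delta)$. Their index is $\omega_k=\int_0^1\mathrm{corr}^2(\phi_\tau,X_k)\,d\tau$.

Write $\langle x,y\rangle_n=n^{-1}\sum_i x_iy_i$, and identify a variable with its vector of sample values. Let $\hat F$ be the Kaplan–Meier estimator. Let $\hat\xi_\tau$ be the vector with entries $\Phi_\tau(\hat F(Y_i),\delta_i)$, centered and scaled so that $\|\hat\xi_\tau\|_n=1$. A constant vector is replaced by zero. Their estimator, applied to centered covariates, is

$$\hat\omega_k=\frac1n\sum_{j=1}^n\langle\hat\xi_{\tau_j},X_k\rangle_n^2,\qquad \tau_j=\frac j{n+1}.\tag{1}$$

The selected set $\tilde{\mathcal M}$ consists of the $d$ indices with the largest $\hat\omega_k$. Formula (1) is meaningful even at levels that $\hat F$ never reaches. We keep all levels, as in the definition of $\omega_k$, whereas the simulations of Liu and Chen (2020) trim them.

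We use the following conditions.

**(C1)** $X\sim N(0,I_p)$. The vector $\beta$ has entries $\pm b$ on an active set $\mathcal M$ of fixed size $q\ge 1$, and is zero elsewhere.

**(C2)** Given $X$, the hazard of $T$ is $h(t,\beta^\top X)$, where $h$ is fixed and $h(t,0)=1$. The first two derivatives of $\log h(t,\eta)$ in $\eta$ are uniformly bounded and continuous in $\eta$. The *effect profile* is $\theta(t)=\partial_\eta\log h(t,0)$.

**(C3)** $C$ takes values in $(0,\infty]$ and is independent of $(T,X)$. The function $G(t)=P(C\ge t)$ is fixed, and $\mathcal I=\int_0^\infty\theta^2Ge^{-t}dt>0$.

**(C4)** $d\ge2q$. As $n\to\infty$, we have $L=\log(p/d)\to\infty$, $L=o(n)$ and $nb^2\mathcal I/(2L)\to r\in(0,\infty)$.

Since (1) is invariant under increasing transformations of time, $h(t,0)=1$ only fixes the time scale. Condition (C3) allows atoms, bounded follow-up and any censoring rate below one. Condition (C4) describes the boundary between success and failure, and forces $b\to0$.

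Define

$$A(t)=\int_0^te^sG(s)\,ds,\qquad B(t)=\int_0^t\theta(s)G(s)\,ds,\qquad \Omega=\int_0^\infty\frac{B(t)^2}{A(t)}e^{-t}dt.$$

Let $\lambda$ be the largest eigenvalue, on $L^2(e^{-t}dt)$, of the kernel

$$K(s,t)=\frac{A(s\wedge t)}{\sqrt{A(s)A(t)}}.$$

Finally, set

$$\mathrm{eff}(\theta,G)=\frac{\Omega}{\lambda\,\mathcal I}.\tag{2}$$

The first theorem shows that (2) is a ratio of sample sizes.

**Theorem 1.** *Assume (C1)–(C4).*

*(a) $P(\mathcal M\subset\tilde{\mathcal M})$ tends to one if $r\cdot\mathrm{eff}(\theta,G)>1$, and to zero if $r\cdot\mathrm{eff}(\theta,G)<1$.*

*(b) Consider all rules that select $d$ indices and may use $h$, $G$, $b$ and $q$. If $r>1$, one such rule retains $\mathcal M$ with probability tending to one, whatever the active set. If $r<1$, then for every rule this probability tends to zero along some sequence of vectors $\beta$ satisfying (C1).*

Thus the optimal critical sample size is $n^*=2\log(p/d)/(b^2\mathcal I)$, and that of cQC-SIS is $n^*/\mathrm{eff}(\theta,G)$. Thresholds of this form are familiar in sparse linear regression (Genovese et al. 2012).

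The remaining theorems concern the quantities in (2), for any $G$ as in (C3). Let $\nu$ be the probability measure with density proportional to $G(t)e^{-t}$. It is the law of an observed failure time when $\beta=0$. Then $\bar s=E_\nu e^{-t}$ is the mean survival probability at an observed failure.

**Theorem 2.** *For every $G$, we have $1/2\le\lambda\le\bar s$. Both are equalities when $G\equiv1$.*

We say that $\theta$ lies *between proportional hazards and proportional odds* if it belongs to

$$\Theta=\{\theta>0:\ \theta(t)\text{ is nonincreasing and }e^t\theta(t)\text{ is nondecreasing}\}.$$

The effect may therefore fade, but no faster than the baseline survival function. The Cox model has $\theta=1$. The gamma frailty models

$$P(T>t\mid X)=\{1+e^{\beta^\top X}(e^{\rho t}-1)\}^{-1/\rho},\qquad0<\rho\le1,$$

satisfy (C2) with $\theta=e^{-\rho t}$, and $\rho=1$ is the proportional odds model. Every $\theta\in\Theta$ arises from the hazard $h(t,\eta)=e^{\eta\theta(t)}$. Our main result is the following.

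**Theorem 3.** *For every $\theta\in\Theta$ and every $G$,*

$$\mathrm{eff}(\theta,G)\ \ge\ c_*:=4\{\zeta(3)-1\}=0.8082\ldots,$$

*where $\zeta(3)=\sum_{j\ge1}j^{-3}$. Equality holds if and only if $\theta$ is constant and $G\equiv1$.*

Under (C1)–(C4) with $\theta\in\Theta$, cQC-SIS therefore has the sure screening property whenever $r\ge1.238$.

For profiles outside $\Theta$, including those that change sign, we compare cQC-SIS with a weighted log-rank score. The classical efficiency of the score with weight $a$ is

$$\mathrm{eff}_a(\theta,G)=\frac{(E_\nu a\theta)^2}{E_\nu a^2\,E_\nu\theta^2}.$$

Let $z(t)=e^{-t/2}$, the Harrington–Fleming weight with exponent $1/2$.

**Theorem 4.** *For every $G$ and every bounded $\theta$ with $\mathcal I>0$,*

$$\mathrm{eff}(\theta,G)>0\qquad\text{and}\qquad\mathrm{eff}(\theta,G)\ge\tfrac89\,\mathrm{eff}_z(\theta,G).$$

## 3. Exact examples

Write $\tau=1-e^{-t}$, and let $j_0=2.4048\ldots$ be the first zero of the Bessel function $J_0$. We use the symmetric kernel $K_*$ on $(0,1)$ that equals $\sqrt{\tau/\tau'}$ for $\tau\le\tau'$. With $y=\sqrt\tau f$, the equation $K_*f=\lambda f$ becomes $\lambda y''=-y/\tau$, with $y(0)=y'(1)=0$. Its positive solution is $f=J_1(j_0\sqrt\tau)$, so the largest eigenvalue is $4/j_0^2$.

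**Example 1.** Without censoring, $A=\tau/(1-\tau)$ and $\lambda=1/2$. The ratio $\Omega/\mathcal I$ is $c_*/2$ for the Cox model and $1/2$ for proportional odds. If $G(t)=e^{-2t}$, two thirds of the observations are censored, $A=\tau$ and $K=K_*$. The two ratios are then $11/16$ and $73/108$. Table 1 gives the resulting efficiencies.

**Table 1.** Efficiencies in Example 1.

| Censoring | Model | cQC-SIS | Log-rank score |
|---|---|---|---|
| None | Cox | $c_*=0.808$ | 1 |
| None | Proportional odds | 1 | $3/4$ |
| $G=e^{-2t}$ | Cox | $11j_0^2/64=0.994$ | 1 |
| $G=e^{-2t}$ | Proportional odds | $73j_0^2/432=0.977$ | $15/16$ |

The next two examples modify the index and use the Cox model. The remark after the proof of Theorem 1 explains why their efficiencies are computed in the same way.

**Example 2.** Let follow-up end for everyone at the baseline quantile of level $\epsilon$, with no earlier censoring. Average only over the identified levels $0<\tau<\epsilon$. Then $\mathcal I=\epsilon$ and, as $\epsilon\to0$,

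$$\Omega=\frac1\epsilon\int_0^\epsilon\frac{(1-\tau)\log^2(1-\tau)}{\tau}\,d\tau\sim\frac\epsilon2.$$

After rescaling the levels to $(0,1)$, the kernel converges boundedly to $K_*$. The efficiency therefore tends to $j_0^2/8=0.7228\ldots$, which is below $c_*$. So Theorem 3 needs the levels beyond follow-up, although their quantiles cannot be estimated.

**Example 3.** Keep all levels, but use the inverse probability weighted residual $\tau-\delta I(\hat F(Y)<\tau)/G(Y)$, with $G$ known. Let $G$ equal $1$ up to the baseline quantile of level $\epsilon$, and $\epsilon^2$ afterwards. For $\tau\le\tau'$, the null covariance of the limiting residuals is

$$\tau\wedge\epsilon+\epsilon^{-2}(\tau-\epsilon)_+-\tau\tau'.$$

Their correlation kernel thus converges boundedly to $K_*$ as $\epsilon\to0$. Their covariance with the Cox score $\delta-Y$ is $(1-\tau)\log(1-\tau)$, whose absolute value is at most $\tau$. Splitting the integral at $2\epsilon$ gives $\Omega=O(\epsilon^2)$, while $\mathcal I\ge\epsilon$. The efficiency is $O(\epsilon)$, so it has no positive lower bound.

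## 4. Discussion

Theorem 3 offers an explanation for the tie with FAST reported by Liu and Chen (2020). Their design is correlated and their effects are fixed, however, so Theorem 1 does not cover that simulation literally. Theorems 2–4 do not involve the covariate distribution, and will apply to any other design in which (2) is shown to govern the threshold. We have not treated covariate-dependent censoring.

We also do not claim that cQC-SIS is maximin over $\Theta$. Its advantage over a tuned log-rank weight is that it combines a high guaranteed efficiency on $\Theta$ with positive efficiency against every bounded profile that carries information.

## Appendix: Proofs of the theorems

**Proof of Theorem 1.** Let $P_0$ be the law of $O$ when $\beta=0$, and let $F_0(t)=1-e^{-t}$. In this proof $\phi_\tau=\Phi_\tau(F_0(Y),\delta)$ and $\tau=F_0(t)$. Under $P_0$, the process $M(s)=\delta I(Y\le s)-Y\wedge s$ is a martingale, and

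$$E_0\Big(\int a_1\,dM\int a_2\,dM\Big)=\int_0^\infty a_1a_2\,Ge^{-s}ds.$$

Checking separately the cases $Y\ge t$, $(Y<t,\delta=1)$ and $(Y<t,\delta=0)$ gives, almost surely,

$$\phi_\tau=-e^{-t}\int_0^te^s\,dM(s).$$

This is an instance of the representation of Ritov and Wellner (1988). It shows that $\phi_\tau$ has mean zero and variance $e^{-2t}A(t)>0$. Let $\xi_\tau$ be its standardized version and put $\sigma=\int\theta\,dM$. Then

$$E_0\xi_\tau\xi_{\tau'}=K(t,t'),\qquad E_0\xi_\tau\sigma=-\frac{B(t)}{\sqrt{A(t)}},\qquad E_0\sigma^2=\mathcal I.\tag{3}$$

The log-likelihood of $O$ given $\eta=\beta^\top X$ is

$$l(O,\eta)=\delta\log h(Y,\eta)-\int_0^Yh(s,\eta)\,ds.$$

Dots denote derivatives in $\eta$. We have $\dot l(O,0)=\sigma$ and $E_0\ddot l(O,0)=-\mathcal I$. By (C2), for some constant $c$,

$$|\dot l(O,x)|+|\ddot l(O,x)|\le c(1+Y)e^{c|x|},\qquad Y\le e^{c|\eta|}\int_0^Th(s,\eta)\,ds.\tag{4}$$

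The last integral is standard exponential given $X$. Hence the envelope in (4), taken over $|x|\le b\sum_{k\in\mathcal M}|X_k|$, has bounded moments of every order. By Scheffé's lemma, the law of $(X_{\mathcal M},O)$ converges in total variation to $N(0,I_q)\otimes P_0$.

*Step 1: the estimated residuals.* The empirical subdistribution functions of $(Y,\delta)$ converge uniformly, in probability, to those of $P_0$. The Kaplan–Meier map is continuous in the supremum norm on $[0,t_1]$ whenever $P_0(Y\ge t_1)>0$ (Gill and Johansen 1990). Thus $\sup_{[0,t_1]}|\hat F-F_0|\to0$ in probability. Such a $t_1$ can be chosen with $P_0(Y>t_1)$ arbitrarily small.

The function $\Phi$ is bounded. It is jointly continuous in $(\tau,u)$ except where $\delta=1$ and $u=\tau$, and $P_0(\delta=1,F_0(Y)=\tau)=0$. So for fixed $\tau$ and $\tau^{(n)}=\lceil n\tau\rceil/(n+1)$,

$$\|\hat\xi_{\tau^{(n)}}-\xi_\tau\|_n\to0\quad\text{in probability.}$$

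By the law of large numbers, the sample versions of the three quantities in (3) converge in probability to their stated values.

Let $\hat\lambda$ be the largest eigenvalue of the kernel $\langle\hat\xi_{\tau^{(n)}},\hat\xi_{\tau'^{(n)}}\rangle_n$ on $(0,1)$. Define the seminorm

$$N(x)=\Big\{\frac1n\sum_j\langle\hat\xi_{\tau_j},x\rangle_n^2\Big\}^{1/2}\le\|x\|_n.$$

Both this kernel and $\langle\hat\xi_{\tau^{(n)}},\sigma\rangle_n/\|\sigma\|_n$ are bounded by one in absolute value. Bounded convergence gives convergence of the kernel in Hilbert–Schmidt norm, and

$$\hat\lambda\to\lambda,\qquad N(\sigma)^2\to\Omega\quad\text{in probability.}\tag{5}$$

*Step 2: active covariates.* For $k\in\mathcal M$, Gaussian integration by parts gives

$$m:=E(X_k\mid O)=\beta_kE(\dot l\mid O),\qquad E(X_k^2\mid O)=1+b^2V,$$

where $V=E(\dot l^2+\ddot l\mid O)$. By (4) and the mean value theorem, $E(m-\beta_k\sigma)^2=O(b^4)$. Also $EV^2=O(1)$, so $\max_i|V_i|=O_P(n^{1/2})$.

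Given the responses, the entries of $X_k-m$ are independent and centered. Therefore

$$E\{N(X_k-m)^2\mid O_1,\ldots,O_n\}\le\frac{1+b^2\max_i|V_i|}{n}=o_P(b^2),$$

because $nb^2\to\infty$. The triangle inequality and (5) yield $\hat\omega_k/b^2\to\Omega$. Equivalently,

$$\frac{n\hat\omega_k}{2\lambda L}\to r\cdot\mathrm{eff}(\theta,G)\quad\text{in probability.}\tag{6}$$

*Step 3: inactive covariates.* Given the responses, the variables $n\hat\omega_k$ with $k\notin\mathcal M$ are independent copies of a Gaussian quadratic form $Q$. It has trace at most one and largest eigenvalue $\hat\lambda$. For $x\ge1$,

$$P(\hat\lambda\chi_1^2>x)\le P(Q>x)\le\exp\{-(\sqrt x-1)^2/(2\hat\lambda)\},$$

where the upper bound is Gaussian concentration for $\sqrt Q$.

Fix $a>0$. The number of inactive $k$ with $n\hat\omega_k>2a\lambda L$ is thus conditionally binomial, with mean $d\exp\{(1-a)L+o_P(L)\}$. With probability tending to one, it is below $d/2\le d-q$ if $a>1$, and above $d$ if $a<1$. Choose $a$ strictly between $1$ and $r\cdot\mathrm{eff}(\theta,G)$, and apply (6). This proves (a).

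*Step 4: the optimal rule.* Replace every $\hat\xi_\tau$ by $\sigma/\|\sigma\|_n$. Steps 2 and 3 apply with $\lambda=1$ and $\Omega=\mathcal I$, so this rule succeeds when $r>1$.

Now suppose that $r<1$. Let $\mathbb Q$ be the law of the sample when coordinates $1,\ldots,q-1$ of $\beta$ equal $b$ and the rest vanish. For $k\ge q$, let $\mathbb P_k$ be the law when coordinate $k$ also equals $b$. Under $\mathbb P_k$, one observation contributes

$$l(O,\eta)-l(O,\eta-bX_k)=bX_k\dot l(O,\eta)-\tfrac12b^2X_k^2\ddot l(O,\eta^*)$$

to $\log(d\mathbb P_k/d\mathbb Q)$, for an intermediate point $\eta^*$. The first term has mean zero. By (4) and the convergence in total variation, the contribution has mean $b^2\{\mathcal I+o(1)\}/2$ and variance $O(b^2)$.

Hence $L^{-1}\log(d\mathbb P_k/d\mathbb Q)\to r$ in $\mathbb P_k$-probability, uniformly in $k$ by symmetry. For any selected set $\hat{\mathcal M}$ of size $d$ and any $a\in(r,1)$,

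$$\mathbb P_k(k\in\hat{\mathcal M})\le e^{aL}\,\mathbb Q(k\in\hat{\mathcal M})+o(1).$$

The average over $k\ge q$ is at most $e^{aL}d/(p-q+1)+o(1)$, which tends to zero. This proves (b). ∎

*Remark.* For each fixed $\epsilon$, the residuals in Examples 2 and 3 are functions of the responses. They converge as in Step 1 to bounded limits with positive variance. Steps 1–3 therefore apply, with $K$ the null correlation kernel of those limits and $\Omega$ the average of $(E_0\xi_\tau\sigma)^2$ over the levels used.

**Proof of Theorem 2.** Put $H(t)=\int_0^te^{-s}G(s)\,ds$ and $\kappa(t)=e^tH(t)/A(t)$. Since $H\le A\le e^{2t}H$, we have $\kappa(0+)=1$ and $\kappa(t)\le e^t$.

We first show that $\kappa$ is nondecreasing. Almost everywhere,

$$(\log\kappa)'=1+\frac{e^{-t}G}{H}-\frac{e^tG}{A}.$$

This equals one where $G(t)=0$. Where $G(t)>0$, write $A(t)/G(t)=e^t-1+\alpha$ and $H(t)/G(t)=1-e^{-t}+\gamma$. Because $G$ is nonincreasing,

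$$\alpha=\int_0^te^s\Big\{\frac{G(s)}{G(t)}-1\Big\}ds\ \ge\ \gamma=\int_0^te^{-s}\Big\{\frac{G(s)}{G(t)}-1\Big\}ds\ \ge\ 0.$$

Consequently

$$\frac{AH}{G^2}(\log\kappa)'=\Big(\frac AG-e^t\Big)\Big(\frac HG+e^{-t}\Big)+1=\alpha-\gamma+\alpha\gamma\ge0.$$

Take $f=H/\sqrt A$, which is positive and bounded. Fubini's theorem gives

$$\sqrt{A(t)}\,(Kf)(t)=\int_0^\infty A(s\wedge t)\frac{H(s)}{A(s)}e^{-s}ds=\int_0^tR(u)\,dH(u),\tag{7}$$

where

$$R(u)=e^{2u}\int_u^\infty\frac{H(s)}{A(s)}e^{-s}ds=\int_0^\infty\kappa(u+s)e^{-2s}ds.$$

The function $R$ is nondecreasing and at least $1/2$. By (7), $(Kf)(t)/f(t)$ is the $dH$-average of $R$ over $(0,t)$. It is therefore also nondecreasing and at least $1/2$. By the middle expression in (7), its limit at infinity is

$$\frac{\int_0^\infty H(s)e^{-s}ds}{H(\infty)}=\frac{\int_0^\infty G(s)e^{-2s}ds}{H(\infty)}=\bar s.$$

Thus $f/2\le Kf\le\bar sf$. The Rayleigh quotient at $f$ gives $\lambda\ge1/2$. Schur's test states that a symmetric nonnegative kernel with $Kf\le\bar sf$ for some positive $f$ has norm at most $\bar s$. This gives the upper bound. When $G\equiv1$, we have $\bar s=1/2$. ∎

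The proof of Theorem 3 uses two lemmas. The first handles the censoring distribution and the second handles the effect profile. Let $\pi=H(\infty)=P_0(\delta=1)$. For a bounded function $w$, put $\bar w(s)=\int_0^\infty w(s+u)e^{-u}du$. By Fubini's theorem,

$$\int_0^\infty Bw\,e^{-t}dt=\pi E_\nu(\theta\bar w).\tag{8}$$

**Lemma 1.** *Let $w(t)=t/(e^t-1)$. For every $G$,*

$$2\pi E_\nu\bar w-\int_0^\infty Aw^2e^{-t}dt\ \ge\ c_*\pi\bar s,\tag{9}$$

*with equality if and only if $G\equiv1$.*

*Proof.* Put $W(t)=e^tw(t)$. The left side of (9) equals $\int_0^\infty G(s)\psi(s)e^{-2s}ds$, where

$$\psi(s)=2\int_0^\infty W(s+u)e^{-2u}du-\int_0^\infty W(s+u)^2e^{-3u}du.$$

With $y=t/2$, we have

$$W(t)=y+y\coth y,\qquad W''(t)=\frac{y\coth y-1}{2\sinh^2y}.$$

Since $0<y\coth y-1\le y^2/3$ and $\sinh y\ge y$, it follows that $0<W''\le1/6$. Also $W'(0)=1/2$, so $W'>1/2$ on $(0,\infty)$. Therefore

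$$\psi''(s)=2\int_0^\infty W''(s+u)e^{-2u}du-2\int_0^\infty(W'^2+WW'')(s+u)e^{-3u}du<\frac16-\frac16=0.$$

Expanding in powers of $e^{-t}$ gives

$$\psi(0)=2\sum_{j\ge2}\frac1{j^2}-2\sum_{j\ge2}\frac{j-2}{j^3}=c_*.$$

Evaluating the left side of (9) at $G\equiv1$ gives

$$\int_0^\infty\psi(s)e^{-2s}ds=\int_0^\infty\frac{t^2e^{-t}}{e^t-1}dt=2\sum_{j\ge2}\frac1{j^3}=\frac{c_*}2.\tag{10}$$

So $\psi-c_*$ is strictly concave, vanishes at zero, and integrates to zero against $e^{-2s}$. It is therefore positive on some interval $(0,s_0)$ and negative on $(s_0,\infty)$. The difference between the two sides of (9) is

$$\int_0^\infty\{G(s)-G(s_0)\}\{\psi(s)-c_*\}e^{-2s}ds\ge0.$$

It vanishes exactly when $G$ is constant almost everywhere. Since $G(0+)=1$, this means $G\equiv1$. ∎

**Lemma 2.** *For every $G$ and every $\theta\in\Theta$, with $z(t)=e^{-t/2}$,*

$$(E_\nu\theta z)^2\ge(E_\nu z)^2\,E_\nu\theta^2.\tag{11}$$

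*Proof.* *Step 1: the two extreme profiles.* We prove (11) for $\theta\propto1$ and for $\theta\propto e^{-t}$, with $\nu$ replaced by its conditional law on any interval of positive mass. The first case is an identity.

For the second, let $t_0$ be the left endpoint of the interval, and put $\varphi(x)=\log Ee^{-xt}$ under the conditional law. For $x\ge0$, the law tilted by $e^{-xt}$ has a nonincreasing density on $(t_0,\infty)$. Such a law has a nonnegative third central moment (van Zwet 1964). Indeed, by Khinchine's representation it is the law of $t_0+UZ$, with $U$ standard uniform and $Z\ge0$ independent of $U$. Its third central moment is $E\{Z(Z-EZ)^2\}/4\ge0$.

This moment equals $-\varphi'''(x)$, so $\varphi'$ is concave. The average of a concave function over an interval centered at $1$ does not increase as the interval widens. Thus

$$\varphi(2)-\varphi(0)\le2\{\varphi(3/2)-\varphi(1/2)\},$$

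which is (11) for $\theta=e^{-t}$.

*Step 2: the form of a minimizer.* Normalize $\theta(0)=1$. The members of $\Theta$ are then the functions $\theta(t)=\exp\{-\int_0^ta(s)\,ds\}$ with $0\le a\le1$. They form a compact set under locally uniform convergence. By dominated convergence,

$$J(\theta)=\frac{(E_\nu\theta z)^2}{E_\nu\theta^2}$$

attains its minimum on this set. Let $\theta$ be a minimizer, and put

$$c=\frac{E_\nu\theta z}{E_\nu\theta^2}>0,\qquad D(s)=\int_s^\infty\theta(z-c\theta)\,d\nu.$$

The function $D$ is absolutely continuous, and $D(0)=D(\infty)=0$.

Replace $a$ by $a+\epsilon(\tilde a-a)$, where $\tilde a=I(D>0)$ and $0\le\epsilon\le1$. The derivative of the resulting profile in $\epsilon$ is bounded by $t$, which is $\nu$-integrable. Differentiation and Fubini's theorem give

$$0\le\frac{dJ}{d\epsilon}\Big|_{\epsilon=0+}=-2c\int_0^\infty(\tilde a-a)D\,ds.$$

The integrand is nonnegative, so it vanishes almost everywhere. Hence $a=1$ almost everywhere on $\{D>0\}$, and $a=0$ almost everywhere on $\{D<0\}$.

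*Step 3: combining the pieces.* Let $S_1,S_2,\ldots$ be the component intervals of $\{D\ne0\}$. Each has positive $\nu$-mass. On each, $\theta$ is proportional to $1$ or to $e^{-t}$. Since $D$ vanishes at both ends of $S_i$, we have $E_\nu(\theta z\mid S_i)=cE_\nu(\theta^2\mid S_i)$. Step 1 now gives

$$cE_\nu(\theta z\mid S_i)=\frac{\{E_\nu(\theta z\mid S_i)\}^2}{E_\nu(\theta^2\mid S_i)}\ge\{E_\nu(z\mid S_i)\}^2.$$

On $\{D=0\}$ we have $D'=0$ almost everywhere. So $c\theta z=z^2$ holds $\nu$-almost everywhere on that set.

Let $\tilde z$ equal $E_\nu(z\mid S_i)$ on each $S_i$, and equal $z$ elsewhere. Then

$$J(\theta)=cE_\nu\theta z\ge E_\nu\tilde z^2\ge(E_\nu\tilde z)^2=(E_\nu z)^2.$$

As $\theta$ minimizes $J$, (11) holds throughout $\Theta$. ∎

**Proof of Theorem 3.** The efficiency is unchanged when $\theta$ is rescaled. So take $E_\nu\theta^2=1$, which gives $\mathcal I=\pi$. Let $w$ be as in Lemma 1. The ratio $w(t)/z(t)=t/\{2\sinh(t/2)\}$ is strictly decreasing, and hence so is

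$$\frac{\bar w(s)}{z(s)}=\int_0^\infty\frac{w(s+u)}{z(s+u)}e^{-3u/2}du.$$

Apply Chebyshev's association inequality to the nonincreasing functions $\theta$ and $\bar w/z$, under the law $z\,d\nu/E_\nu z$. Together with Lemma 2, this gives

$$E_\nu\theta\bar w\ \ge\ \frac{E_\nu\theta z}{E_\nu z}\,E_\nu\bar w\ \ge\ E_\nu\bar w.\tag{12}$$

Now use $B^2/A\ge2Bw-Aw^2$, followed by (8), (12), Lemma 1 and Theorem 2:

$$\begin{aligned}
\Omega&\ge2\pi E_\nu\theta\bar w-\int_0^\infty Aw^2e^{-t}dt\\
&\ge2\pi E_\nu\bar w-\int_0^\infty Aw^2e^{-t}dt\\
&\ge c_*\pi\bar s\ \ge\ c_*\lambda\,\mathcal I.
\end{aligned}$$

If equality holds, Lemma 1 forces $G\equiv1$. The first inequality in (12) is then strict unless $\theta$ is constant. Conversely, let $G\equiv1$ and $\theta=1$. Then $\mathcal I=1$, $\lambda=1/2$, and $\Omega=c_*/2$ by (10), so equality holds. ∎

**Proof of Theorem 4.** If $\Omega=0$, then $B\equiv0$. This gives $\theta G=0$ almost everywhere, and hence $\mathcal I=0$. The first assertion follows.

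For the second, take $w=z$ in (8). Then $\bar w=2z/3$ and $\int_0^\infty Az^2e^{-t}dt=\pi/2$. By the Cauchy–Schwarz inequality,

$$\Omega\ge\frac{\big(\int_0^\infty Bz\,e^{-t}dt\big)^2}{\int_0^\infty Az^2e^{-t}dt}=\frac89\,\pi\,(E_\nu\theta z)^2.$$

Divide by $\lambda\mathcal I$. Since $\mathcal I=\pi E_\nu\theta^2$, and $\lambda\le\bar s=E_\nu z^2$ by Theorem 2, the stated bound follows. ∎
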